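# Near-Lossless Coreset Graphs on Õ(n/d) Vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

Coreset spectral clustering partitions a small reweighted induced subgraph and uses the result to label the whole graph. Its guarantee concerns a kernel $k$-means cost, which can exceed the normalised cut by a large additive term. We ask how many vertices a coreset graph needs in order to preserve the normalised cut itself within a factor $1+\varepsilon$. We prove that $\tilde O(n/d)\cdot\mathrm{poly}(1/\varepsilon)$ vertices suffice for every unweighted $n$-vertex graph of minimum degree $d$, and we give a corresponding bound for arbitrary edge weights. One coreset graph serves every number of clusters, however small the optimum is. It can be constructed, and any partition of it can be lifted, in nearly-linear time. In particular, graphs of linear minimum degree have such coreset graphs of constant size. We also show that independent vertex sampling fails at this size, and that the nearly-linear dependence in our general bound is necessary under a standard complexity assumption.

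## 1 Introduction

Spectral clustering and weighted kernel $k$-means are two standard ways to find a partition of a graph with small *normalised cut*, that is, small average conductance. Dhillon et al. (2004) showed that, for a suitable kernel, the $k$-means objective has the same minimisers as the normalised cut.

Jourdan et al. (2025) combined this connection with the kernel coresets of Jiang et al. (2021). Their algorithm samples and reweights vertices, clusters the induced *coreset graph*, and assigns each remaining vertex to its nearest centroid. They prove that an $\alpha$-approximation on the coreset graph gives an $\alpha\frac{1+\varepsilon}{1-\varepsilon}$-approximation on the input.

That ratio refers to the kernel objective. A loopless graph needs a diagonal shift to give a positive semi-definite kernel. For the usual choice $K=D^{-1}AD^{-1}+D^{-1}$, the kernel cost of a $k$-partition $\Pi$ is
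$$n-2k+k\cdot \mathrm{NC}(G,\Pi),\qquad 0\le \mathrm{NC}(G,\Pi)\le 1 .$$
When $k\ll\varepsilon n$, every partition is therefore a $(1+\varepsilon)$-approximation. This leaves the following question.

> *How many vertices must a coreset graph keep to preserve $\mathrm{NC}$ itself within a factor $1+\varepsilon$?*

In this paper, we show that roughly $n/d$ vertices are enough, where $d$ is the minimum degree, and that the number of clusters plays no role.

### 1.1 Our results

**Near-lossless coreset graphs.** Our bounds use the *total sensitivity* $\tau=\sum_v\max_u A_{uv}/d_u$, which is at most $n/d$ for an unweighted graph. In Section 4, we construct a coreset graph with $\tau\log^2(2\tau)\cdot\mathrm{poly}(1/\varepsilon)$ vertices in nearly-linear time. We assume no cluster structure, eigenvalue gap or bound on the weights.

**Coreset clustering.** In Section 5, we show that every partition of either graph can be turned into a partition of the other, losing a factor of at most $1+\varepsilon$ in normalised cut (Theorem 1). The labelling step is a nearest-centroid rule, applied to a few vertices at a time. As a consequence, normalised cut has an approximation scheme, for every $k$, whose running time is nearly linear plus $2^{\tilde O(\tau)}$.

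**Lower bounds.** In Section 6, we show that size $\tau^{1-\Omega(1)}\mathrm{poly}(1/\varepsilon)$ is unattainable in polynomial time, even for $k=2$, unless NP has randomised quasi-polynomial algorithms. We also give a graph with $\tau=2$ on which independent sampling needs $\Omega(\sqrt n)$ vertices to preserve the sparsest cut.

Our exponent of $1/\varepsilon$ is 26. We do not claim that it is optimal, and the result is a theoretical one.

## 2 Related work

Earlier ways of reducing the number of vertices in a cut problem either sample vertices or contract them.

For sampling, Goldreich et al. (1998) treated partition problems on dense graphs. Barak et al. (2011) and Bhaskara et al. (2018) showed that $\tilde O(n/d)$ vertices preserve Max-Cut and related problems. In all of these results the error is a fraction of the total edge weight, so they give no relative guarantee for sparse cuts. Chen et al. (2022) showed that vertex sampling preserves the expansion of expanders up to a subpolynomial factor.

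For contraction, Kawarabayashi and Thorup (2019) reduce a simple graph to $\tilde O(n/d)$ vertices while keeping its non-trivial minimum cuts. Abboud et al. (2022) keep the friendly cuts below a given size. Loukas (2019) bounds the $k$-way conductance of a spectrally faithful coarsening, with a square-root loss.

Karpinski and Schudy (2009) gave approximation schemes for a class of dense minimisation problems. Guruswami and Sinop (2011) approximate two-way partitioning problems within $(1+\varepsilon)/\min\{1,\lambda_r\}$ in time $n^{O(r/\varepsilon^2)}$, where $\lambda_r$ is the $r$th normalised Laplacian eigenvalue. For $k=2$, this already gives a scheme whose running time is exponential in $\tau$, but it produces no smaller graph. We know of no earlier reduction to $\tilde O(n/d)$ vertices with a $1+\varepsilon$ guarantee, even for $k=2$.

Our proof uses several known ideas. Deleting or doubling weights in rounds appears in the edge sparsifiers of Reis and Rothvoss (2020), and greedy labelling in small batches goes back to Goldreich et al. (1998). Our batches resemble Spielman's light vertex sets (Abouzaid et al., 2026). The counting argument combines Maurey's empirical method, correlated sampling (Kleinberg and Tardos, 2002), the forests of Nagamochi and Ibaraki (1992), and the counting of cuts through tree packings (Karger, 2000).

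## 3 Preliminaries

A graph $G$ has $n$ vertices, $m$ edges, a symmetric non-negative adjacency matrix $A$ with zero diagonal, and positive degrees $d_v$. Let $P=D^{-1}A$ and $A(S,S')=\sum_{u\in S,v\in S'}A_{uv}$. The conductance of $S$ is $\Phi_G(S)=A(S,V\setminus S)/\mathrm{vol}(S)$, and we set $\Phi_G(\emptyset)=1$. The parts of a *partition* are non-empty, whereas those of a *labelling* may be empty.

**Definition 1 (Normalised cut).** For a $k$-partition $\Pi=\{\pi_j\}$, let $\mathrm{NC}(G,\Pi)=\frac1k\sum_j\Phi_G(\pi_j)$.

**Definition 2 (Coreset graph).** For $s\in\mathbb R_{\ge0}^V$, the graph $G[s]$ has vertex set $\{v:s_v>0\}$ and edge weights $s_us_vA_{uv}$.

**Definition 3 (Total sensitivity).** Let $\rho_v=\max_uP_{uv}$ and $\tau(G)=\sum_v\rho_v$.

We have $1\le\mathrm{Tr}(P^2)=\sum_{u,v}P_{uv}P_{vu}\le\tau\le n$. The sum $\sum_j(1-\Phi_G(\pi_j))$ is the trace of $P$ compressed to the span of the indicators of the parts. By Cauchy–Schwarz, every $k$-partition satisfies
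$$\mathrm{NC}(G,\Pi)\ge1-\sqrt{\tau/k}.\tag{1}$$

For $f:V\to\mathbb R$, let $\|f\|^2=\sum_vd_vf_v^2$ and $\mathcal E(f)=\sum_{\{u,v\}}A_{uv}(f_u-f_v)^2$. We write $\mathcal E_S$ for the same sum over the edges inside $S$. The spectrum of $P$ lies in $[-1,1]$, so $\mathcal E(Pf)\le\mathcal E(f)$ and $\|f-Pf\|^2\le2\mathcal E(f)$.

**Definition 4 (Smoothed leverage).** Let
$$\ell_{uv}=\sup_{\mathcal E(f)>0}\frac{A_{uv}\big((Pf)_u-(Pf)_v\big)^2}{\mathcal E(f)},\qquad \ell_v=\sum_u\ell_{uv}.$$

If $f_i$ are orthonormal eigenfunctions of $P$ with eigenvalues $\mu_i$, then
$$\ell_{uv}=A_{uv}\sum_{\mu_i<1}\frac{\mu_i^2}{1-\mu_i}\big(f_i(u)-f_i(v)\big)^2 .$$
Hence $\sum_v\ell_v\le2\,\mathrm{Tr}(P^2)\le2\tau$.

Equivalently, $\ell_{uv}=A_{uv}\,y^T(D-A)^+y$ with $y=P^T(\mathbf 1_u-\mathbf 1_v)$. The method of Spielman and Srivastava (2011), with the solver of Kyng and Sachdeva (2016), computes in time $\tilde O(m)$ a matrix $M$ with $O(\log n)$ rows. With high probability, $|My|^2$ is within a constant factor of $y^T(D-A)^+y$ for these $m$ vectors. Forming $MP^T$ therefore gives constant-factor overestimates of all $\ell_v$ in time $\tilde O(m)$.

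**Lemma 3.1.** *Let $\mathcal Q$ be a positive semi-definite quadratic form in at most $N$ variables. Let $(X_i)$ be a finite martingale difference sequence of quadratic forms. Suppose that $|X_i|\le B_i$ pointwise, for fixed forms with $B_i\le\sigma\mathcal Q$ and $\sum_iB_i\le O(1)\mathcal Q$. Then, with probability at least $1-N^{-2}$, we have $|\sum_iX_i|\le O(\sqrt{\sigma\log N})\,\mathcal Q$ pointwise.*

*Proof.* Factor out the kernel of $\mathcal Q$ and normalise so that $\mathcal Q=I$. Then $X_i=B_i^{1/2}K_iB_i^{1/2}$ with $\|K_i\|\le1$, so $X_i^2\preceq\sigma B_i$. The matrix Azuma inequality (Tropp, 2012, Theorem 7.1) gives $\Pr[\|\sum X_i\|\ge r]\le2N\exp(-r^2/(8\|\sum\sigma B_i\|))$. ∎

## 4 Coreset graph construction

The construction works in rounds, each of which deletes or doubles a small fraction of the vertices. In the description of a round, $G$ is the current graph, with $N$ vertices and total sensitivity $\tau$. The round has an accuracy $\delta$, smaller than a suitable absolute constant, with $1/\delta$ an integer. We assume that
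$$N\ge C_0\,\tau\,\delta^{-26}\log^2N\tag{2}$$
for a large absolute constant $C_0$, and we set
$$\theta=\delta^2,\qquad t=\delta^{-4},\qquad\eta=\delta^5,\qquad\kappa=\lceil\delta^{-19}\log N\rceil .$$

### 4.1 One round

**Choosing a batch.** Call $v$ a *candidate* if our overestimate of $\rho_v+\ell_v$ is at most $\theta^4/\log N$. By (2), at least half of the vertices are candidates. Put each candidate into the *batch* $T$ independently with probability $\theta$, and let $W=V\setminus T$. For $v\in T$, $u\in W$ and $f:W\to\mathbb R$, define
$$w_v=A(v,W),\quad Q_{vu}=\frac{A_{vu}}{w_v},\quad\bar f_v=\sum_{u\in W}Q_{vu}f_u,\quad\mathcal V_v(f)=\sum_{u\in W}A_{uv}(f_u-\bar f_v)^2 .$$

The next lemma says that the batch affects cuts to order $\theta$, and that the edges inside it matter only to order $\theta^2$. We defer the proofs of the remaining lemmas to Appendix A.

**Lemma 4.1.** *With probability $1-O(1/N)$, we have $\theta N/4\le|T|\le N/2$, and the following hold for all $f:W\to\mathbb R$.*

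- **(L1)** $A(u,T)\le2\theta d_u$ *for every $u\in V$.*
- **(L2)** $\sum_{v\in T}\mathcal V_v(f)\le O(\theta)\,\mathcal E_W(f)$, *and each term is at most* $O(\theta^4/\log N)\,\mathcal E_W(f)$.
- **(L3)** $\mathcal E_T(\bar f)\le O(\theta^2)\,\mathcal E_W(f)$.

**Anchors.** We summarise the neighbourhood of each $v\in T$ by $t$ random neighbours, correlated so that few vertices are used overall. Draw independent standard exponential variables $\xi_{i,u}$ for $i\le t$ and $u\in W$, and let $u_i(v)=\arg\min_u\xi_{i,u}/Q_{vu}$. For fixed $v$, the vertices $u_1(v),\dots,u_t(v)$ are independent samples from the row $Q_v$. We call the pairs $(i,u_i(v))$ the *anchors* of $v$, and we regard them as a hyperedge $e_v$ of size $t$.

Fix $i$. Each minimum $\min_u\xi_{i,u}/Q_{vu}$ is a standard exponential variable, so with probability at least $1-1/N$ all of them are at most $2\ln N$. Since $Q_{vu}\le2\rho_u$ by (L1), every selected $u$ then has $\xi_{i,u}\le4\rho_u\ln N$. The expected number of distinct anchors is therefore $O(t\tau\log N)$.

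**Forests.** Scan $T$ in order of decreasing $w_v$. Add $v$ to a set $\mathcal F_1$ whenever $e_v$ does not lie in a single connected component of the hyperedges already added. Build $\mathcal F_2,\dots,\mathcal F_\kappa$ in the same way, each from the vertices not yet used. We call these sets *forests*, and their members *frozen*. Each addition merges components, so a forest has at most as many members as there are anchors.

Let $q_v$ be the probability, over the anchors, that $v$ is frozen. Then $\sum_vq_v=O(\kappa t\tau\log N)$. By (2), at least half of the vertices of $T$ have $q_v\le\delta/4$. We estimate the $q_v$ from $O(\delta^{-1}\log N)$ independent trials. By a Chernoff bound, with probability $1-1/N$ this gives a set $T'\subseteq T$ that contains every $v$ with $q_v\le\delta/4$ and no $v$ with $q_v>\delta$.

**Deleting and doubling.** Give each $v\in T'$ an independent uniform sign $x_v$, and set $x_v=0$ elsewhere. The round returns $G[1+x]$. It takes time $\tilde O(m)\,\mathrm{poly}(1/\delta)$.

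**Correctness.** We need the signs to preserve the cost of labelling the batch greedily, whatever the labels outside it are. Consider $k\le N$ labels with coefficients $\lambda_j\ge0$ and $\varphi_j\in[0,1-\delta]$. These will later be the reciprocal volume and the conductance of part $j$. Put $\omega_j=(1-\varphi_j)\lambda_j$ and $\nu_j=\varphi_j\lambda_j$. For a probability vector $p$ on the labels, define
$$\gamma(p,j)=\sum_{i\ne j}p_i(\omega_i+\omega_j)-2\nu_jp_j=\sum_i\omega_ip_i+(\omega_j-2\lambda_jp_j),$$
$$\Gamma(p)=\min_j\gamma(p,j),\qquad\Lambda(p)=\sum_i\lambda_ip_i(1-p_i)+\sum_i\nu_ip_i .$$
The first formula for $\gamma$ gives $\Gamma\ge-2\Lambda$. Averaging it over $j\sim p$ gives $\Gamma\le2\Lambda$.

For a labelling $\{W_j\}$ of $W$, let $p_{vj}=A(v,W_j)/w_v$ and
$$\mathcal B=\sum_j\big(\lambda_j\,\mathcal E_W(\mathbf 1_{W_j})+\nu_j\,\mathrm{vol}_G(W_j)\big).$$
Since $\mathcal V_v(\mathbf 1_{W_j})=w_vp_{vj}(1-p_{vj})$, properties (L1) and (L2) give
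$$\sum_{v\in T}w_v|\Gamma(p_v)|\le2\sum_{v\in T}w_v\Lambda(p_v)\le O(\theta)\,\mathcal B.\tag{3}$$
Our main lemma gains a further factor $\delta$ for the signed sum.

**Lemma 4.2.** *Suppose that $T$ satisfies Lemma 4.1. With probability $1-O(1/N)$, the following hold.*

1. *The round deletes $\Omega(\theta N)$ vertices, $\|Px\|_\infty=O(\theta^2)$, and $\tau(G[1+x])\le(1+O(\theta^2))\tau$.*
2. *Simultaneously for all $k\le N$, all coefficients and all labellings of $W$,*
$$\Big|\sum_{v\in T}x_vw_v\Gamma(p_v)\Big|\le O(\delta\theta)\,\mathcal B .$$

The full construction follows. Here $c$ is a small absolute constant and $C$ is a large one.

> **Algorithm 1: Coreset Graph**$(G,\varepsilon)$
>
> 1. Set $\varepsilon_0=c\varepsilon$, $N_0=C\tau(G)\,\varepsilon_0^{-26}\log^2(\tau(G)/\varepsilon_0)$ and $H=G$.
> 2. While $H$ has $N>N_0$ vertices:
>    - Set $i=\lceil\log_2(N/N_0)\rceil$ and $\delta=1/\lceil i^2/\varepsilon_0\rceil$.
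>    - Run one round on $H$, store $(T,x)$, and replace $H$ by $H[1+x]$.
> 3. Return $H$.

## 5 Near-lossless coreset clustering

We move a labelling between $G$ and $H$ one round at a time. Parts of conductance close to $1$ are unstable, but giving up on them costs little. We therefore mark each label as either *live* or *retired*, and track only the live ones.

**The labelling rule.** Consider one round, and let $(z,z')$ be either $(1,1+x)$ or $(1+x,1)$. Suppose that we have a labelling $\{\pi_j\}$ of $G[z]$. For a live label, set $\lambda_j=1/\mathrm{vol}_{G[z]}(\pi_j)$ and $\varphi_j=\Phi_{G[z]}(\pi_j)$. For a retired label, set $\lambda_j=\varphi_j=0$. To obtain a labelling $\{\pi'_j\}$ of $G[z']$, keep the labels on $W$, and give each $v\in T$ with $z'_v>0$ a label that minimises $\omega_j-2\lambda_jp_{vj}$.

This is the nearest-centroid rule for the unshifted kernel $D^{-1}AD^{-1}$, with $p_v$ computed from the neighbours outside the batch. It takes time $O(m)$, because $v$ need only compare the labels of its neighbours and one label of smallest $\omega_j$.

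**Lemma 5.1.** *Suppose that the round satisfies Lemmas 4.1 and 4.2, and that every live label has $\varphi_j\le1-\delta$. Then*
$$\sum_{j\text{ live}}\Phi_{G[z']}(\pi'_j)\le(1+O(\delta\theta))\sum_{j\text{ live}}\Phi_{G[z]}(\pi_j).$$

> **Algorithm 2: Transfer**$(\Pi)$
>
> 1. Mark all labels live. Take the rounds in reverse order if $\Pi$ partitions $H$, and in their original order if it partitions $G$.
> 2. For each round, retire every live label of conductance above $1-\varepsilon_0$, and then apply the labelling rule.
> 3. While some part is empty, move into it a vertex of minimum degree from a part with the most vertices.

**Theorem 1.** *Let $G$ be a graph of total sensitivity $\tau$, and let $0<\varepsilon<1$. With probability at least $9/10$, Algorithm 1 runs in time $m\cdot\mathrm{poly}(\varepsilon^{-1}\log n)$ and returns a coreset graph $H$ with*
$$O\big(\tau\,\varepsilon^{-26}\log^2(2\tau/\varepsilon)\big)$$
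*vertices and the following property. For every $k\le|V(H)|$ and every $k$-partition of either graph, Algorithm 2 returns, within the same time bound, a $k$-partition of the other graph whose normalised cut is at most $1+\varepsilon$ times as large.*

*In particular, an $\alpha$-approximation for normalised cut on $H$ gives a $(1+\varepsilon)^2\alpha$-approximation on $G$.*

*Proof.* We may assume that $n>N_0$, since otherwise $H=G$. Call the rounds with the same value of $i$ a *stage*.

In stage $i$ we have $2^{i-1}N_0<N\le2^iN_0$ and $1/\delta\le2i^2/\varepsilon_0$. For large $C$, condition (2) therefore holds as long as the current total sensitivity is at most $2\tau$. By Lemma 4.2, a stage has $O(1/\theta)$ rounds and multiplies the total sensitivity by at most $1+O(\theta)$. The values of $\delta$ over all stages sum to $O(\varepsilon_0)$, so by induction the total sensitivity stays below $2\tau$.

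A stage fails with probability $O(1/(\theta N))=O(\delta)$, so the total failure probability is $O(\varepsilon_0)$. There are $O(\log n)$ stages and $1/\delta=O(\varepsilon^{-1}\log^2n)$, which gives the running times. Also $N_0/2\le|V(H)|\le N_0$.

During Algorithm 2, consider
$$\Psi=\sum_{j\text{ live}}\Phi(\pi_j)+(1-\varepsilon_0)\cdot\#\{\text{retired labels}\}.$$
Retiring a label does not increase $\Psi$. By Lemma 5.1, a stage multiplies $\Psi$ by at most $1+O(\delta)$. After step 2, the sum of all $k$ conductances is at most $\Psi/(1-\varepsilon_0)$, and so at most $1+O(\varepsilon_0)$ times its initial value.

Suppose that $k\le\varepsilon_0|V(H)|$. Each move in step 3 takes a vertex from a part with at least $1/\varepsilon_0$ vertices. That vertex carries at most an $\varepsilon_0$ fraction of the part's volume, so the conductance of the part rises by at most $2\varepsilon_0$. The receiving part has conductance $1$ both before and after the move. Step 3 therefore costs a factor of at most $1+2\varepsilon_0$.

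If instead $k>\varepsilon_0|V(H)|$, then $k\ge2\tau/\varepsilon_0^2$. By (1), every $k$-partition of either graph has normalised cut in $[1-\varepsilon_0,1]$. In both cases the claim follows for small $c$. ∎

**Corollary 1.** *For every $k\le n$, a $(1+\varepsilon)$-approximation for normalised cut can be found, with probability at least $9/10$, in time*
$$m\cdot\mathrm{poly}(\varepsilon^{-1}\log n)+\exp\big(\tau\log^3(2\tau)\,\mathrm{poly}(1/\varepsilon)\big).$$

*Proof.* If $k\ge4\tau/\varepsilon^2$, any partition suffices by (1). Otherwise, apply Theorem 1 with $\varepsilon/3$ and search over all $k$-partitions of $H$. ∎

## 6 Lower bounds

### 6.1 Dependence on the total sensitivity

A disjoint union of $k$ cliques has $\tau\le2k$, and any graph preserving its $k$-way optimum needs $k$ components. For efficient constructions, nearly-linear size is needed even when $k=2$.

**Proposition 1.** *Suppose that Theorem 1 holds for $k=2$ with polynomial-time algorithms and $\tau^{1-\beta}\mathrm{poly}(1/\varepsilon)$ vertices, for some constant $\beta>0$. Then uniform sparsest cut has a randomised $(1+o(1))$-approximation in quasi-polynomial time.*

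Approximating uniform sparsest cut within any constant factor is NP-hard (OpenAI, 2026). The hypothesis would therefore give randomised quasi-polynomial algorithms for NP.

*Proof.* Attach to each vertex a pendant edge of weight $M$, where $M$ is $n^2$ times the total edge weight. A cut that separates a pendant pair has normalised cut $\Omega(1/n)$. Any other cut $S$ has normalised cut
$$(1+o(1))\,\frac n{4M}\cdot\frac{A(S,V\setminus S)}{|S|\,|V\setminus S|}=O(1/n^2).$$
It therefore suffices to approximate the normalised cut.

Apply the assumed reduction repeatedly with $\varepsilon=(\log\log n)^{-2}$. Total sensitivity never exceeds the number of vertices, so $O(\log\log n)$ applications leave $(\log\log n)^{O(1)}$ vertices. Solve this instance exactly and lift the solution. The loss is $1+o(1)$ and the time is quasi-polynomial. The success probability is $1/\mathrm{polylog}(n)$, which we amplify by repetition. ∎

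### 6.2 Independent sampling

**Proposition 2.** *Let $G$ consist of two cliques on $n/2$ vertices joined by a perfect matching, so that $\tau=2$. Keep each vertex independently with any probability $r_v>0$, and give it weight $1/r_v$. If $\sum_vr_v=o(\sqrt n)$, then with probability $1-o(1)$ the cut between the cliques has weight $o(n)$ instead of $n/2$.*

*Proof.* Choose $r$ with $\frac1n\sum_vr_v\ll r\ll n^{-1/2}$. Only $o(n)$ matching edges have an endpoint with $r_v>r$, and each has expected weight $1$. By Markov's inequality, their total weight is $o(n)$ with probability $1-o(1)$. The probability that any other matching edge survives is at most $nr^2=o(1)$. ∎

## A Deferred proofs

### Proof of Lemma 4.1

The bounds on $|T|$ follow from a Chernoff bound. For $f:V\to\mathbb R$ and $g=Pf$, define the quadratic forms
$$M_v(f)=\sum_uA_{uv}f_u^2,\qquad S_v(f)=\sum_uA_{uv}(g_u-g_v)^2,\qquad U_v(f)=\sum_uA_{uv}(f_u-g_v)^2 .$$
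They satisfy
$$\begin{aligned}
M_v(f)&\le\rho_v\|f\|^2, & \textstyle\sum_vM_v(f)&=\|f\|^2,\\
S_v(f)&\le\ell_v\,\mathcal E(f), & \textstyle\sum_vS_v(f)&\le2\mathcal E(f),\\
U_v(f)&\le2M_v(f-g)+2S_v(f)\le4(\rho_v+\ell_v)\mathcal E(f),\quad & \textstyle\sum_vU_v(f)&\le2\mathcal E(f).
\end{aligned}$$
The last bound holds because replacing the mean $g_v$ by $f_v$ can only increase $U_v(f)$.

Reveal the membership of the candidates in $T$ one at a time, and consider the Doob martingales of $\sum_{v\in T}M_v$, $\sum_{v\in T}U_v$ and $\mathcal E_T(g)$. Their increments at $v$ are bounded in absolute value by $M_v$, $U_v$ and $S_v$ respectively. Their means are at most $\theta\|f\|^2$, $2\theta\mathcal E(f)$ and $\theta^2\mathcal E(f)$. Lemma 3.1, with $\sigma=O(\theta^4/\log N)$, gives for all $f$
$$\sum_{v\in T}M_v(f)\le2\theta\|f\|^2,\qquad\sum_{v\in T}U_v(f)\le3\theta\,\mathcal E(f),\qquad\mathcal E_T(g)\le O(\theta^2)\,\mathcal E(f).$$
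Taking $f=\mathbf 1_u$ in the first inequality proves (L1). In particular, $w_v\ge d_v/2$.

Now let $f:W\to\mathbb R$, and extend it by $f_v=\bar f_v$ for $v\in T$. Keeping only the terms with $u\in W$ gives
$$U_v(f)\ge\mathcal V_v(f)+w_v(f_v-g_v)^2.$$
Together with (L1), this implies
$$\mathcal E_T(f)\le2\mathcal E_T(g)+4\sum_{v\in T}A(v,T)(f_v-g_v)^2\le O(\theta^2)\,\mathcal E(f).$$
We have now proved (L2) and (L3) with $\mathcal E(f)$ in place of $\mathcal E_W(f)$. Finally,
$$\mathcal E(f)=\mathcal E_W(f)+\sum_{v\in T}\mathcal V_v(f)+\mathcal E_T(f)\le\mathcal E_W(f)+O(\theta)\,\mathcal E(f),$$
so $\mathcal E(f)\le2\mathcal E_W(f)$. ∎

### Proof of Lemma 4.2

Since $|T'|\ge\theta N/8$, a Chernoff bound gives the number of deletions. Apply Lemma 3.1 to the forms $x_vM_v$, the scalars $x_v\rho_v$, and the forms $x_v\mathcal V_v$. This gives
$$\|Px\|_\infty=O(\theta^2),\qquad\sum_vx_v\rho_v\le O(\theta^2)\tau,\qquad\Big|\sum_vx_v\mathcal V_v(f)\Big|\le O(\theta^2)\,\mathcal E_W(f).\tag{4}$$
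The transition probabilities of $G[1+x]$ are $P_{uv}(1+x_v)/(1+(Px)_u)$, so part 1 follows.

For part 2, write
$$\Gamma(p)=R(p)+\sum_i(\lambda_i+\nu_i)p_i(1-p_i)-2\sum_i\nu_ip_i,$$
where, with $\omega_*=\min_j\omega_j$,
$$R(p)=\sum_i(2\lambda_i-\omega_i)p_i^2+\min\Big\{\omega_*,\ \min_{j:\,p_j>0}(\omega_j-2\lambda_jp_j)\Big\}.\tag{5}$$
We have $w_vp_{vi}(1-p_{vi})=\mathcal V_v(\mathbf 1_{W_i})$ and $\sum_vx_vw_vp_{vi}=\sum_{u\in W_i}d_u(Px)_u$. By (4), the terms other than $R$ contribute $O(\theta^2)\mathcal B$ to the signed sum. In view of (3), it remains to prove
$$\Big|\sum_{v\in T}x_vw_vR(p_v)\Big|\le O(\delta)\sum_{v\in T}w_v\Lambda(p_v).\tag{6}$$
Note that $|R|\le O(\Lambda)$, and that $R(p)=0$ when $p$ is concentrated on one label.

**Step 1: estimating $R$ from the anchors.** Draw fresh anchors, independently of $x$. Let $\hat p_v$ be the empirical distribution of the labels of $u_1(v),\dots,u_t(v)$.

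Use the seminorm $|q|_*^2=\sum_i\lambda_iq_i^2/(1-\varphi_i)$, and write $\varphi p$ for the coordinatewise product. Expanding the squares gives
$$R(p)=\min_j|p-(1-\varphi_j)\mathbf 1_j|_*^2-|\varphi p|_*^2 .$$
Each of the two terms is the square of a function that is $1$-Lipschitz in this seminorm. Each is at most $2\Lambda(p)/\delta$; for the first, average over $j\sim p$. Also $\mathbb E|\hat p_v-p_v|_*^2\le\Lambda(p_v)/(\delta t)$. Hence
$$\mathbb E|R(\hat p_v)-R(p_v)|\le O\big(\Lambda(p_v)/(\delta\sqrt t)\big)=O(\delta)\,\Lambda(p_v).\tag{7}$$

Define the *height* $h_v$ to be $0$ if all anchors of $v$ have the same label. Otherwise, let it be the largest $\lambda_j$ among their labels. If $h_v=0$, then $R(\hat p_v)=0$. Label $j$ appears on some but not all anchors of $v$ with probability at most $2tp_{vj}(1-p_{vj})$. Thus
$$\mathbb E\,h_v\le2t\,\Lambda(p_v).\tag{8}$$

**Step 2: rounding.** Fix the anchors, and hence the forests. For each integer $l$, give each label a *symbol*:

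- *small* if $\lambda_j<\eta2^l$;
- *large* if $\lambda_j\ge2^{l+1}$;
- the triple $\big(j,\lfloor\lambda_j/(\eta2^l)\rfloor,\lfloor\omega_j/(\eta2^l)\rfloor\big)$ otherwise.

An anchor inherits the symbol of its label. Call $v$ *mixed* if its anchors do not all have the same symbol. A mixed vertex has $h_v\ge\eta2^l$.

We have $2^l\le h_v<2^{l+1}$ exactly when $v$ is mixed, none of its anchors is large, and one of them has $\lambda_j\ge2^l$. Since $1/\eta$ is an integer, this can be read from the symbols. For such $v$, evaluate (5) at $\hat p_v$, omitting the small labels and rounding each $\lambda_j$, $\omega_j$ and $\omega_*$ down to a multiple of $\eta2^l$. Call the result $2^l\psi_v^l$. Then
$$|\psi^l_v|=O(1),\qquad|R(\hat p_v)-2^l\psi^l_v|=O(\eta h_v).\tag{9}$$
For all other $v$, set $\psi_v^l=0$.

The number $\psi_v^l$ is determined by the symbols on $e_v$ and the integer $\lfloor\omega_*/(\eta2^l)\rfloor$. This integer matters only when it is below $2/\eta$, because $\omega_*\le h_v$ whenever $h_v>0$.

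**Step 3: counting.** For integers $l$ and $b$, let $y^{l,b}$ be the vector with entries $2^{-b}w_v\psi_v^l$ on the unfrozen $v$ with $2^b\le w_v<2^{b+1}$, and zero elsewhere. Let $\mathcal F_i^b=\{u\in\mathcal F_i:w_u\ge2^b\}$. By the order of the scan, each such $e_v$ lies in a single component of $\mathcal F_i^b$, for every $i$.

Suppose that $\mathcal F_i^b$ has $a$ mixed members. We claim that $y^{l,b}$ is determined by $b$, $i$, the rounded $\omega_*$, and these $a$ members together with the symbols of their anchors. There are two kinds of component.

- In a component with no mixed member, all symbols agree. Hence $\psi^l_v=0$ for every $e_v$ inside it.
- In any other component, every anchor lies in a mixed member or is joined to one by a chain of unmixed members. The symbol is constant along such a chain, so all symbols in the component are known.

This proves the claim. If $a=0$, then $y^{l,b}=0$. If $a\ge1$, there are $N^{O(at)}$ possible vectors, over all labellings, all coefficients and all $l$ and $b$. Here we use that $k,\kappa,1/\eta\le N$ and that at most $N$ values of $b$ are relevant.

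Call $x$ *balanced* for the anchors if, for every $a$, each of these vectors $y$ satisfies $|x\cdot y|\le C_1\sqrt{at\log N}\,|y|$. For a large constant $C_1$, Hoeffding's inequality and a union bound show that $x$ is balanced with probability at least $1-N^{-2}$.

**Step 4: summing over scales.** Let
$$n_{l,b}=\#\{v:2^b\le w_v<2^{b+1},\ 2^l\le h_v<2^{l+1}\},\qquad m_{l,b}=\#\{v:w_v\ge2^b,\ h_v\ge\eta2^l\}.$$
The forests are disjoint, so some $\mathcal F_i^b$ has $a\le m_{l,b}/\kappa$ mixed members. Also $|y^{l,b}|=O(\sqrt{n_{l,b}})$.

Write $h=\sum_vw_vh_v$. Then $\sum_{l,b}2^{l+b}n_{l,b}\le h$ and $\sum_{l,b}2^{l+b}m_{l,b}\le4h/\eta$. If $x$ is balanced, then (9) and Cauchy–Schwarz give
$$\begin{aligned}
\Big|\sum_{v\text{ unfrozen}}x_vw_vR(\hat p_v)\Big|
&\le O(\eta h)+O\Big(\sqrt{\tfrac{t\log N}{\kappa}}\Big)\sum_{l,b}2^{l+b}\sqrt{n_{l,b}m_{l,b}}\\
&\le O\Big(\eta+\sqrt{\tfrac{t\log N}{\kappa\eta}}\Big)h=O(\delta^5)\,h .
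\end{aligned}\tag{10}$$

**Step 5: averaging over the anchors.** By Markov's inequality, with probability at least $1-1/N$ the vector $x$ is balanced for all but a $1/N$ fraction of the choices of anchors. Fix such an $x$. This condition does not refer to any particular labelling or coefficients, so we may now choose those arbitrarily.

Let $I_v$ indicate that $x$ is balanced and $v$ is unfrozen. If $x_v\ne0$, then $\Pr[I_v=0]\le\delta+1/N\le2\delta$. Taking expectations over the anchors,
$$R(p_v)=\mathbb E\big[I_vR(\hat p_v)\big]+\mathbb E\big[I_v(R(p_v)-R(\hat p_v))\big]+\Pr[I_v=0]\,R(p_v).$$
Multiply by $x_vw_v$ and sum over $v$. Each of the three resulting sums is at most $O(\delta)\sum_vw_v\Lambda(p_v)$ in absolute value. The first is bounded by (10) and (8), since $\delta^5t=\delta$. The second is bounded by (7), and the third by $|R|\le O(\Lambda)$. This proves (6). ∎

### Proof of Lemma 5.1

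Let $F=\sum_{j\text{ live}}\varphi_j$ and $W_j=\pi_j\cap W$. For a live label, let $V_j$ be the volume of $\pi_j$ in $G[z]$, let $c_j$ be the weight of its cut, and let $a_j=V_j-c_j$. Thus $a_j$ counts each internal edge twice, and
$$\omega_j=a_j/V_j^2,\qquad\nu_j=c_j/V_j^2,\qquad a_j\ge\delta V_j .$$
Since $\|Px\|_\infty=O(\theta^2)$, we have $\mathrm{vol}_G(W_j)\le2V_j$. Since also $\mathcal E_W(\mathbf 1_{W_j})\le c_j$, we get $\mathcal B\le3F$.

**Linearising the conductance.** Let $c'_j$ be the cut weight of $\pi'_j$ in $G[z']$. Let $a'_j$ be twice the weight of its internal edges, omitting those with both ends in $T$.

By (L1), every vertex of $G[z]$ sends an $O(\theta)$ fraction of its degree to $T$, and $A(T,W_j)\le4\theta V_j$. So both $a_j$ and $a'_j$ exceed $A(W_j,W_j)$ by at most $O(\theta)V_j$. It follows that $a_j/a'_j=1\pm O(\delta)$.

The function $y\mapsto y/(y+a_j)$ is concave, with derivative $\omega_j$ at $c_j$. Evaluating it at $y=c'_ja_j/a'_j$ and using $\omega_jc_j=\nu_ja_j$, we obtain
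$$\Phi_{G[z']}(\pi'_j)\le\frac{c'_j}{c'_j+a'_j}\le\varphi_j+\frac{a_j}{a'_j}L_j,\qquad L_j=\omega_j(c'_j-c_j)-\nu_j(a'_j-a_j).$$
The total increase $\Delta$ in the conductance of the live parts therefore satisfies
$$\Delta\le\sum_jL_j+O(\delta)\sum_j|L_j|.\tag{11}$$

**Splitting the edges.** The edges inside $W$ cancel in each $L_j$. Let $B$ and $J$ be the contributions of the edges between $T$ and $W$ to $\sum_j\omega_jc_j$ and $\sum_j\nu_ja_j$ respectively. Let $B_T$ and $J_T$ be the contributions of the edges inside $T$. Define $B'$, $J'$ and $B'_T$ in the same way from $c'_j$ and $a'_j$, keeping the same coefficients. The bounds on $a_j$ and $a'_j$ above give $J,J'\le O(\theta)F$.

Let $Z_u=\sqrt{\omega_j}\,\mathbf 1_j\in\mathbb R^k$ when $u$ has label $j$. Then
$$B=\sum_{v\in T}z_v\sum_{u\in W}A_{uv}|Z_u-Z_v|^2\ge\sum_{v\in T}z_vw_v|Z_v-\bar Z_v|^2,$$
and $\mathcal E_W(Z)\le\sum_j\omega_jc_j\le F$. On the edges inside $T$, write $Z=\bar Z+(Z-\bar Z)$. Applying (L3) to each coordinate of the first term, and (L1) to the second, gives
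$$B_T\le O(\theta^2)F+O(\theta)B .$$
The same argument gives $B'_T\le O(\theta^2)F+O(\theta)B'$.

By (L1), we also have $J_T\le O(\theta)\sum_j\nu_j\sum_{v\in T\cap\pi_j}z_vw_v$. An edge from $v\in T\cap\pi_j$ to $W$ is counted either in $J$ with coefficient $2\nu_j$, or in $B$ with coefficient at least $\omega_j\ge\delta\nu_j$. Hence
$$J_T\le O(\theta)(J+B/\delta)\le O(\theta^2)F+O(\delta)B .$$
Substituting these bounds into (11),
$$\Delta\le(B'-J')-(B-J)+O(\delta)(B+B'+\theta F).\tag{12}$$

**Using the greedy choice.** By the definition of $\gamma$, a vertex $v\in T$ with label $j$ contributes $z_vw_v\gamma(p_v,j)$ to $B-J$. The labelling rule minimises $\gamma(p_v,\cdot)$. So, for some $\zeta\ge0$,
$$B-J=\sum_{v\in T}z_vw_v\Gamma(p_v)+\zeta,\qquad B'-J'=\sum_{v\in T}z'_vw_v\Gamma(p_v).$$
By (3), we have $B'\le O(\theta)F$ and $B\le\zeta+O(\theta)F$. Since $z'-z=\pm x$, Lemma 4.2 shows that the two sums above differ by $O(\delta\theta)F$. Now (12) gives
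$$\Delta\le-\zeta+O(\delta)\zeta+O(\delta\theta)F\le O(\delta\theta)F.\qquad∎$$
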